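# The Complexity of Reasoning for Fragments of McDermott–Doyle Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Creignou, Meier, Thomas and Vollmer showed that Moore's autoepistemic logic is tractable when all connectives are affine. Moore's logic is one member of McDermott and Doyle's family of non-monotonic modal logics, and we ask which other members share this property. For every normal modal logic contained in S5 and every finite set of Boolean connectives that includes the constants, we show that the existence of a consistent expansion is in P or NP-hard, and we determine which. The affine fragment is NP-hard unless the logic has exactly Moore's expansions on all finite affine theories. A canonical or transitive logic meets this condition only if it has Moore's expansions on all finite theories. Among these logics, tractability of the affine fragment thus characterizes Moore's semantics, unless P = NP. For transitive logics, we show that every hard case is complete for NP or $\Sigma_2^p$. For weakly transitive logics, the affine fragment can be undecidable.

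## 1 Introduction

McDermott and Doyle [15,16] described how to turn a modal logic $S$ into a non-monotonic logic. An agent assumes $\neg L\varphi$ for every formula $\varphi$ that it does not believe, and reasons in $S$ from these assumptions and its premises. A set of beliefs that is reproduced in this way is an *$S$-expansion*. The choice $S=\mathrm{KD45}$ gives Moore's autoepistemic logic [17,25]. The logic SW5 gives reflexive autoepistemic logic [22], and S4F captures default logic [27]. Deciding whether an expansion exists is $\Sigma_2^p$-complete for these three systems and for S4 [6,14,24].

Creignou, Meier, Thomas and Vollmer [5] classified Moore's logic according to the Boolean connectives allowed. Monotone connectives retain the full complexity, and disjunction alone is NP-complete. The *affine* fragment, built from exclusive-or and the constants, can be solved by Gaussian elimination. It is the only tractable fragment in their classification in which a theory can have more than one consistent expansion.

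Is this tractability due to the connectives, or to Moore's particular account of introspection? To answer this question we vary the connectives and the modal logic together. We consider normal logics contained in S5, finite sets of premises and consistent expansions, and we always allow the constants. Our results are as follows.

1. For every such logic and every finite set of connectives, expansion existence is in P or NP-hard (Theorem 4.4). Leaving aside the degenerate logics, in which a proposition can be believed without any premises, the border is the one found in [5], with one exception. The affine fragment is NP-hard as soon as the logic disagrees with Moore's on a single affine theory.
2. The transitive logics fall into five types, and for each type we classify all fragments as in P, NP-complete or $\Sigma_2^p$-complete (Theorem 4.11). The affine fragment is in P for KD45, NP-complete for K4, SW5 and S5, and $\Sigma_2^p$-complete for S4 and S4F. For weakly transitive logics it can be undecidable (Proposition 4.17).
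3. Unless P = NP, a canonical or transitive logic has a tractable affine fragment if and only if it has Moore's expansions on *all* finite theories (Corollary 5.2). Kripke completeness does not suffice for this conclusion (Proposition 5.3).

Moore's logic is often criticized for admitting self-supporting beliefs, such as the belief in $p$ on the sole premise $p\leftrightarrow Lp$. Our results show that the tractability of its affine fragment depends on admitting all of them. The reason is that exclusive-or lets a proposition switch a modal operator between $L$ and its dual. Any circular argument that a logic rejects can therefore be turned on and off, and so be made to test a clause.

The comparison of the logics in this family goes back to Marek, Schwarz and Truszczyński [12], who found ranges of modal logics with equal expansions. Schwarz developed their minimal model semantics [21] and studied the special position of KD45, SW5 and S4F [23]. Restricted connectives have also been studied for default logic [1] and for monotonic modal satisfiability [7]. Krebs and Meier [8] recently proved that affine satisfiability is NP-hard in bimodal S5. We know of no earlier classification by connectives for a McDermott–Doyle logic other than Moore's.

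Sections 2 and 3 fix the notation. Section 4 contains the classifications, Section 5 the characterization of Moore's logic, and Section 6 some open questions.

## 2 Preliminaries

Hardness refers to polynomial-time many-one reductions. Throughout, $B$ is a finite set of Boolean functions that **contains the constants 0 and 1**. By Post's classification [19], the clone $[B]$ generated by $B$ is one of the seven in Table 1.

| Clone | Functions | Base, apart from $0,1$ |
|---|---|---|
| $\mathsf{BF}$ | all | $\land,\neg$ |
| $\mathsf M$ | monotone | $\land,\lor$ |
| $\mathsf L$ | affine | $\oplus$ |
| $\mathsf V$ | disjunctions | $\lor$ |
| $\mathsf E$ | conjunctions | $\land$ |
| $\mathsf N$ | essentially unary | $\neg$ |
| $\mathsf I$ | projections and constants | none |

*Table 1. The clones that contain both constants.*

Formulae are built from countably many propositions by Boolean connectives and the operator $L$. We write $\Diamond$ for $\neg L\neg$. A formula without $L$ is *objective*, and a *theory* is a finite set of formulae. A *$B$-theory* uses only connectives from $B$. The formulae in our reductions have bounded size or can be balanced to logarithmic depth, so they can be rewritten in polynomial time over any base that expresses their connectives. The symbol $\models$ denotes propositional consequence, with formulae $L\varphi$ treated as atoms.

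For modal logic we refer to [3]. A *logic* always means a **normal modal logic contained in S5**. It is *transitive* if it contains K4, and *canonical* if it is valid on its canonical frame. We write $\Gamma\vdash_S\varphi$ if $\varphi$ follows from $\Gamma\cup S$ by modus ponens and necessitation. A Kripke model is a *model of* $\Gamma$ if $\Gamma$ holds at all its worlds.

The maximal consistent sets that contain all $\vdash_S$-consequences of $\Gamma$ form a generated submodel of the canonical model of $S$, which we call the *canonical model of $\Gamma$*. It is a model of $\varphi$ iff $\Gamma\vdash_S\varphi$. It is transitive if $S$ is, and its frame validates $S$ if $S$ is canonical.

A *cluster* is a nonempty set of worlds with the universal relation. For a cluster $C$, the frame $\mathcal F_0(C)$ adds one irreflexive world that sees all of $C$. For $n\ge1$, the frame $\mathcal F_n(C)$ instead adds a cluster of $n$ worlds that see all of $C$. We call the added worlds *lower*. Let $F_n$ be the logic of all frames $\mathcal F_n(C)$. Then [14]
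$$F_0=\mathrm{KD45},\qquad F_1=\mathrm{SW5},\qquad \bigcap_{n\ge1}F_n=\mathrm{S4F}.$$
Worlds in a cluster can be duplicated, and merged if they agree on the propositions of a given formula. Hence $F_1\supseteq F_2\supseteq\cdots$, and the clusters $C=\{0,1\}^k$ suffice to determine each $F_n$.

## 3 Non-monotonic Modal Logics

We regard a nonempty set $W$ of assignments as a Kripke model with the universal relation. The set $\Delta$ of formulae true throughout such a model is a *stable set*. Equivalently, $\Delta$ is consistent, is closed under $\models$ and necessitation, and contains
$$\neg L(\bar\Delta):=\{\neg L\varphi\mid\varphi\notin\Delta\}$$
(see [14]). One may always take $W$ to be the set $W_\Delta$ of all assignments that satisfy the objective members of $\Delta$.

If $W_\Delta$ is the set of models of a set $\Phi$ of objective formulae, we write $\Delta=\langle\Phi\rangle$ and say that $\Phi$ *generates* $\Delta$. We call the members of $\neg L(\bar\Delta)$ *assumptions*, and abbreviate $\Sigma\cup\neg L(\bar\Delta)\vdash_S\varphi$ by $\Sigma\vdash_S^\Delta\varphi$.

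**Definition 3.1.** An *$S$-expansion* of a theory $\Sigma$ is a consistent set $\Delta$ such that $\Delta=\{\varphi\mid\Sigma\vdash^\Delta_S\varphi\}$.

Every $S$-expansion is a stable set. For fixed $S$ and $B$ we study the following problem.

> **Problem:** $\mathrm{EXP}_S(B)$
> **Input:** A $B$-theory $\Sigma$
> **Question:** Is there an $S$-expansion of $\Sigma$?

A *Moore expansion* of $\Sigma$ is a consistent set $\Delta$ that equals the set of propositional consequences of $\Sigma\cup\{L\varphi\mid\varphi\in\Delta\}\cup\neg L(\bar\Delta)$. We say that $S$ *agrees with Moore's logic* on $\Sigma$ if the $S$-expansions and the Moore expansions of $\Sigma$ coincide.

Given $\Sigma$ and a stable set $\Delta$, we always write $L\varphi_1,\dots,L\varphi_m$ for the $L$-prefixed subformulae of $\Sigma$ that belong to $\Delta$. The negations of the other $L$-prefixed subformulae form a set $\Lambda^-$ of assumptions.

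**Lemma 3.2 ([25], [18]).**

1. The Moore expansions of $\Sigma$ are exactly its KD45-expansions.
2. If $\Delta$ is a Moore expansion of $\Sigma$, then $\Sigma\cup\Lambda^-\cup\{L\varphi_1,\dots,L\varphi_m\}$ propositionally implies every $\varphi_i$, and its objective consequences are the objective members of $\Delta$. In particular, $\Delta$ is generated by a formula over the propositions of $\Sigma$.

The next lemma is also standard.

**Lemma 3.3.** Let $\Delta$ be a stable set.

1. A model of $\neg L(\bar\Delta)$ satisfies all variable-free members of $\Delta$. If all its assignments lie in $W_\Delta$, it is a model of $\Delta$.
2. $\Delta$ is an $S$-expansion of $\Sigma$ iff $\Sigma\subseteq\Delta$ and $\Sigma\vdash_S^\Delta\varphi$ for all objective $\varphi\in\Delta$.
3. If $S\subseteq S'$, then every $S$-expansion of $\Sigma$ is an $S'$-expansion of $\Sigma$.

*Proof.* If all assignments lie in $W_\Delta$, each world agrees on every formula with the corresponding world of $W_\Delta$. This follows by induction: $L\varphi$ is true everywhere if $\varphi\in\Delta$, and is false everywhere by assumption otherwise. For variable-free formulae the induction needs no hypothesis on the assignments.

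For (2), note that $\Delta$ contains its assumptions and is closed under $\vdash_S$, since $S\subseteq\mathrm{S5}$. Now apply (1) to the canonical model of $\Sigma\cup\neg L(\bar\Delta)$. Part (3) follows from (2). ∎

The following notion comes from the minimal model semantics of [21]. Let $v\bullet W$ be the model on $\mathcal F_0(W)$ whose lower world carries the assignment $v$. Let $V\circ W$ be the model on $\mathcal F_{|V|}(W)$ whose lower worlds carry the assignments in $V$.

**Definition 3.4.** Let $\Delta\supseteq\Sigma$ be stable and let $W=W_\Delta$. A *countermodel of size $0$* is a model $v\bullet W$ of $\Sigma$ with $v\notin W$. A *countermodel of size $n\geq1$* is a model $V\circ W$ of $\Sigma$ with $|V|=n$ and $V\not\subseteq W$.

Every world of a countermodel sees all of $W$, so the assumptions hold in it. A countermodel of size $n$ therefore shows that $\Delta$ is not an $S$-expansion for any $S\subseteq F_n$.

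We call $S$ *degenerate* if $\langle p\rangle$ is an $S$-expansion of the empty theory. The logic S5 is degenerate [15]. No logic contained in KD45 or in SW5 is degenerate, as countermodels of size 0 and 1 show.

## 4 Complexity Results

We assume neither that $S$ is decidable nor that it is Kripke complete. Two tools replace these assumptions. The first transfers derivations between stable sets.

**Lemma 4.1.** Let $\Sigma\vdash_S^\Delta\varphi$, where $\Delta$ is stable. There is a finite set $Q$ of propositions, including those of $\Sigma$ and $\varphi$, with the following property. Let $\Delta'$ be stable, and let $\sigma$ be a substitution such that the values of $(\sigma x)_{x\in Q}$ at the worlds of $W_{\Delta'}$ are exactly the restrictions to $Q$ of the members of $W_\Delta$. Then $\sigma\Sigma\vdash_S^{\Delta'}\sigma\varphi$.

*Proof.* Let $Q$ contain the propositions of $\Sigma$ and those of a derivation of $\varphi$. For $\psi$ over $Q$, induction shows that $\sigma\psi$ and $\psi$ have the same value at corresponding worlds of $W_{\Delta'}$ and $W_\Delta$. Thus $\sigma$ maps the assumptions in the derivation to assumptions for $\Delta'$. Apply $\sigma$ to the derivation. ∎

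A *parametrization* of $\Delta$ on $Q$ is a substitution $\tau$ by objective formulae in fresh propositions whose value vectors are exactly the restrictions of $W_\Delta$ to $Q$. One always exists, since this set of restrictions is finite and nonempty.

The second tool extracts a frame $\mathcal F_n(C)$ from a model. It is in the spirit of Makinson's theorem on one-point frames [11] and of the maximality results in [23]. Call a set $D$ of worlds of a model *collapsible* if

- $D$ is nonempty and closed under predecessors, and
- for every $k$ there are $k$ propositions such that every world has, for each assignment to them, a successor outside $D$ with that assignment.

**Lemma 4.2.** Let $\mathcal M$ be a model of $S$.

1. Suppose that $\mathcal M$ is a model of $\neg L(\bar\Delta)$ for a finitely generated $\Delta$. Then every nonempty set that is closed under predecessors and is defined by a formula $\delta\notin\Delta$ is collapsible.
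2. If $D$ is collapsible and definable, and some world of $D$ has no successor in $D$, then $S\subseteq F_0$.
3. Suppose that a collapsible set $D$ is partitioned into $D_1,\dots,D_n$, and every world of $D$ has a successor in every $D_i$. If the $D_i$ are definable, or if the frame of $\mathcal M$ validates $S$, then $S\subseteq F_n$.

*Proof.* For (1), choose propositions that occur neither in $\delta$ nor in the generators of $\Delta$. For every consistent conjunction $\alpha$ of literals over them, $\delta\lor\neg\alpha\notin\Delta$. Hence $\Diamond(\neg\delta\land\alpha)$ holds everywhere.

For (3), let $C=\{0,1\}^k$. Map each world outside $D$ to its assignment to the $k$ chosen propositions, and map $D_i$ to the $i$th lower world. This is a surjective bounded morphism onto $\mathcal F_n(C)$. A valuation that refutes a formula of $S$ on $\mathcal F_n(C)$ would pull back to one that refutes it on the frame of $\mathcal M$. If the $D_i$ are definable, so is that valuation, and a substitution instance of the formula would fail in $\mathcal M$ itself. In either case we have a contradiction.

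For (2), delete the worlds of $D$ that have a successor in $D$. What remains is a generated submodel. Map it onto $\mathcal F_0(C)$ in the same way, sending the rest of $D$ to the lower world. ∎

**Lemma 4.3.** Let $S\not\subseteq\mathrm{KD45}$, and let $\Delta\supseteq\Sigma$ be finitely generated. If $\Sigma\vdash_S^\Delta L\varphi$, then $\Sigma\vdash_S^\Delta\varphi$.

*Proof.* We have $L\varphi\in\Delta$, so $\neg\varphi\notin\Delta$. In the canonical model of $\Sigma\cup\neg L(\bar\Delta)$, the worlds that refute $\varphi$ have no predecessors. If there were any such worlds, parts (1) and (2) of Lemma 4.2 would give $S\subseteq\mathrm{KD45}$. ∎

### 4.1 Expansion Existence

**Theorem 4.4.** Let $S$ be a normal modal logic contained in S5, and let $B$ be a finite set of Boolean functions containing the constants.

- If $[B]=\mathsf{BF}$, then $\mathrm{EXP}_S(B)$ is NP-hard.
- If $[B]$ is $\mathsf M$ or $\mathsf V$, then $\mathrm{EXP}_S(B)$ is in P if $S$ is degenerate, and NP-hard otherwise.
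- If $[B]=\mathsf L$, then $\mathrm{EXP}_S(B)$ is in P if $S$ agrees with Moore's logic on all affine theories, and NP-hard otherwise.
- If $[B]$ is $\mathsf E$, $\mathsf N$ or $\mathsf I$, then $\mathrm{EXP}_S(B)$ is in P.

We begin with the affine case, which uses two gadgets. The *choice* gadget is
$$\mathrm{Ch}(x):=\{x\leftrightarrow Lx,\ \neg x\leftrightarrow L\neg x\}.$$
A stable set that contains it also contains $x$ or $\neg x$. This literal is then derivable, from the assumption $\neg L\neg x$ or $\neg Lx$ respectively.

The *switch* is the formula
$$\mathrm{sw}(\ell,d):=\Diamond(d\oplus\ell)\oplus\ell .$$
It is provably equivalent to $Ld$ once $\ell$ has been derived, and to $\Diamond d$ once $\neg\ell$ has been derived.

**Proposition 4.5.** If $S\not\subseteq\mathrm{KD45}$ and $[B]=\mathsf L$, then $\mathrm{EXP}_S(B)$ is NP-hard.

*Proof.* We reduce from positive 1-in-3-SAT [20]. Let $\Sigma$ contain $\mathrm{Ch}(x)$ for every variable. For each triple $(x,y,z)$ take a fresh proposition $u$ and add
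$$x\oplus y\oplus z,\qquad Lu\leftrightarrow x,\qquad L\neg u\leftrightarrow y .$$
A stable set containing $\Sigma$ determines an assignment. This assignment makes an odd number of $x,y,z$ true, but not both $x$ and $y$. It is therefore a solution.

Conversely, let $\alpha$ be a solution. Generate $\Delta$ by the literals of $\alpha$ and, for each triple, by $u$ if $\alpha(x)=1$ and by $\neg u$ if $\alpha(y)=1$. Then $\Sigma\subseteq\Delta$. The literals of $\alpha$ are derivable. Hence so is $Lu$ or $L\neg u$ for each further generator, and Lemma 4.3 yields the generator itself. ∎

For $S\subseteq\mathrm{KD45}$, every $S$-expansion is a Moore expansion, so $S$ can disagree with Moore's logic only by rejecting one. We bring such a rejection into a normal form. For an $m\times m$ matrix $A=(a_{ij})$ over $\mathrm{GF}(2)$, where $m\geq1$, put
$$\Gamma_A:=\Big\{d_i\leftrightarrow\bigoplus_j a_{ij}\,\Diamond d_j\ \Big|\ 1\le i\le m\Big\},\qquad Z_m:=\langle\neg d_1,\dots,\neg d_m\rangle .$$
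Then $\Gamma_A\subseteq Z_m$. We call $A$ a *loop* of $S$ if $Z_m$ is not an $S$-expansion of $\Gamma_A$.

**Lemma 4.6.** Let $\Delta$ be a Moore expansion of an affine theory $\Sigma$. There is a matrix $A$ such that
$$\Sigma\cup\Lambda^-\models\ \neg\varphi_i\leftrightarrow\bigoplus_j a_{ij}\,\neg L\varphi_j\qquad(1\le i\le m).$$

*Proof.* Treat propositions and $L$-prefixed formulae as unknowns over $\mathrm{GF}(2)$, and read a formula $\chi$ as the affine equation $\neg\chi=0$. The system $\Sigma\cup\Lambda^-\cup\{L\varphi_1,\dots,L\varphi_m\}$ is solvable. By Lemma 3.2, the affine function $\neg\varphi_i$ vanishes on its solutions, so it is a sum of left-hand sides of the system. The summands that come from $\Sigma\cup\Lambda^-$ vanish wherever $\Sigma\cup\Lambda^-$ holds. ∎

**Lemma 4.7.** If some Moore expansion of an affine theory is not an $S$-expansion of that theory, then $S$ has a loop.

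*Proof.* Suppose that $S$ has no loop, and let $\Delta$ be a Moore expansion of an affine theory $\Sigma$. By Lemmas 3.2 and 3.3 and necessitation, it suffices to show $\Sigma\vdash_S^\Delta\varphi_i$ for all $i$. We may assume $m\ge1$.

Take $A$ from Lemma 4.6. Since $A$ is not a loop, $\Gamma_A\vdash_S^{Z_m}\bigwedge_i\neg d_i$. Let $\sigma$ map $d_i$ to $\neg\varphi_i$, and map the other propositions of the derivation to distinct fresh ones. On $W_\Delta$, every $\neg\varphi_i$ is false and the fresh propositions take all values. Lemma 4.1 therefore gives $\sigma\Gamma_A\vdash_S^\Delta\bigwedge_i\varphi_i$. Up to double negations, $\sigma\Gamma_A$ consists of the equivalences in Lemma 4.6, and these follow from $\Sigma\cup\Lambda^-$. ∎

**Proposition 4.8.** If $S$ has a loop and $[B]=\mathsf L$, then $\mathrm{EXP}_S(B)$ is NP-hard.

*Proof.* Fix an $m\times m$ loop $A$, and let $\psi$ be a 3CNF formula. The theory $\Sigma$ contains $\mathrm{Ch}(x)$ for each variable of $\psi$. For each clause $c$ and each $i\le m$, we take fresh propositions $d_i^c,e_i^c$ and add
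$$\neg Ld_i^c,\qquad d_i^c\leftrightarrow\bigoplus_j a_{ij}\,e_j^c,\qquad e_i^c\leftrightarrow\mathrm{sw}(\ell,d_i^c)\quad\text{for every literal }\ell\text{ of }c .$$
Each clause thus has its own copy of the loop, which any true literal interrupts.

Suppose that $\alpha$ satisfies $\psi$. Generate $\Delta$ by the literals of $\alpha$ and all $\neg d_i^c,\neg e_i^c$. Then $\Sigma\subseteq\Delta$, and the literals of $\alpha$ are derivable. From a true literal of $c$ we derive $e_i^c\leftrightarrow Ld_i^c$ for all $i$. This gives all $\neg e_i^c$, and then all $\neg d_i^c$. So $\Delta$ is an $S$-expansion.

Conversely, let $\Delta$ be an $S$-expansion. The variables of $\psi$ are constant on $W_\Delta$ and define an assignment $\alpha$. Hence the switches are constant on $W_\Delta$, and so are all $e_i^c$ and all $d_i^c$. The premises $\neg Ld_i^c$ force $d_i^c=0$, and therefore $e_i^c=0$.

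Assume that $\alpha$ falsifies a clause $c$. We apply Lemma 4.1 to $\Sigma\vdash_S^\Delta\bigwedge_i\neg d_i^c$ with $\Delta'=Z_m$. Let $\sigma$ map $d_i^c$ to $d_i$ and $e_i^c$ to $\Diamond d_i$. Let it map every other proposition of $\Sigma$ to its constant value, and agree with a parametrization of $\Delta$ on the rest of $Q$. We obtain $\sigma\Sigma\vdash_S^{Z_m}\bigwedge_i\neg d_i$.

Every member of $\sigma\Sigma$ is of one of the following kinds:

- an assumption $\neg Ld_i$;
- a member of $\Gamma_A$;
- a formula equivalent to $\Diamond d_i\leftrightarrow\mathrm{sw}(0,d_i)$, which is a theorem of K;
- a variable-free member of $Z_m$, which is derivable by Lemma 3.3.

Hence $\Gamma_A\vdash_S^{Z_m}\bigwedge_i\neg d_i$, contradicting the choice of $A$. ∎

For disjunctions we use graph kernels, as Marek and Truszczyński did for Moore's logic [13].

**Proposition 4.9.** If $S$ is not degenerate and $\mathsf V\subseteq[B]$, then $\mathrm{EXP}_S(B)$ is NP-hard.

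*Proof.* A kernel of a digraph is an independent set $K$ such that every other vertex has an arc into $K$. Its existence is NP-complete for digraphs without self-loops [4]. Put $\Sigma:=\{y\lor Lz\mid(y,z)\text{ is an arc}\}$.

If $K$ is a kernel, the vertices outside $K$ generate a stable set containing $\Sigma$. Each of them is derivable from an assumption $\neg Lz$ with $z\in K$, so this set is an $S$-expansion.

Conversely, let $\Delta$ be an $S$-expansion, and let $K$ be the set of vertices not in $\Delta$. Since $\Sigma\subseteq\Delta$, the set $K$ is independent. Assume that some vertex $x\in\Delta$ has no arc into $K$. Apply Lemma 4.1 to $\Sigma\vdash_S^\Delta x$ with $\Delta'=\langle p\rangle$ and
$$\sigma x:=p,\qquad\sigma y:=\tau y\lor\neg Lp\quad(y\ne x),$$
where $\tau$ is a parametrization of $\Delta$ that does not use $p$. For an arc $(y,x)$, the formula $\sigma(y\lor Lx)$ is a tautology. Every other arc has an endpoint $z\ne x$ in $\Delta$, and then $\sigma z$ is a tautology. So $\sigma\Sigma$ consists of theorems of K. It follows that $\emptyset\vdash_S^{\langle p\rangle}p$, and $S$ is degenerate, a contradiction. ∎

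**Proposition 4.10.** $\mathrm{EXP}_S(B)$ is in P if $[B]\subseteq\mathsf N$, if $[B]\subseteq\mathsf E$, or if $S$ is degenerate and $[B]\subseteq\mathsf M$. Moreover, for degenerate $S$, a theory has an $S$-expansion iff it is contained in a stable set.

*Proof.* Let $S$ be degenerate. A theory contained in a stable set is contained in one of the form $\langle\omega\rangle$. In a derivation of $\emptyset\vdash_S^{\langle p\rangle}p$, substitute $\omega$ for $p$ and fresh propositions for the others. By Lemma 4.1, $\omega$ is derivable from the assumptions of $\langle\omega\rangle$, which proves the last claim. By induction, a monotone formula that is true at some world of a universal model is true in the one-world universal model in which all propositions hold. This gives a polynomial-time test for $[B]\subseteq\mathsf M$.

Since $L$ distributes over conjunction, the case $\mathsf E$ reduces to the case $\mathsf N$. There, each premise can be written as $L^k\chi$, where $\chi$ is a literal, a constant or of the form $\neg L\psi$, and it contains at most one proposition. For degenerate $S$ we evaluate the variable-free premises, and test separately for each $x$ the three possibilities $x\in\Delta$, $\neg x\in\Delta$ and neither.

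Now let $S$ be non-degenerate. Let $\Phi$ be the set of literals $\ell$ such that $L^k\ell\in\Sigma$ for some $k\geq0$, where only $k=0$ is allowed if $S\subseteq\mathrm{KD45}$. If $\Phi$ is satisfiable and $\Sigma\subseteq\langle\Phi\rangle$, then $\langle\Phi\rangle$ is an $S$-expansion by Lemmas 3.3 and 4.3. It remains to show that there are no other expansions.

Let $\Delta$ be an $S$-expansion. Then $\Phi\subseteq\Delta$. Assume that some model $v$ of $\Phi$ refutes an objective $\varphi\in\Delta$. If $S\subseteq\mathrm{KD45}$, then $v\bullet W_\Delta$ is a countermodel, which is impossible. Otherwise every premise follows by necessitation from $\Phi$, a true constant or an assumption, so $\Phi\vdash_S^\Delta\varphi$. Apply Lemma 4.1 with $\Delta'=\langle p\rangle$ and
$$\sigma x:=(p\land\tau x)\lor(\neg p\land v(x)),$$
where $\tau$ is a parametrization of $\Delta$ that does not use $p$. The members of $\sigma\Phi$ and the formula $\sigma\varphi\to p$ are tautologies. So $S$ is degenerate, a contradiction. ∎

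*Proof of Theorem 4.4.* An objective theory has an $S$-expansion iff it is satisfiable, which settles $\mathsf{BF}$. The second and fourth items follow from Propositions 4.9 and 4.10.

For affine theories, the existence of a (consistent) Moore expansion is in P by [5]. Suppose that $S$ disagrees with Moore's logic on some affine theory. If $S\not\subseteq\mathrm{KD45}$, Proposition 4.5 applies. Otherwise $S$ has a loop by Lemmas 3.3 and 4.7, and Proposition 4.8 applies. ∎

### 4.2 Transitive Logics

**Theorem 4.11.** Let $S$ be a normal modal logic with $\mathrm{K4}\subseteq S\subseteq\mathrm{S5}$, and let $B$ be a finite set of Boolean functions containing the constants. Then $S$ has exactly one of the types in Table 2, and the table gives the complexity of $\mathrm{EXP}_S(B)$.

| Type | $S\subseteq\mathrm{KD45}$? | Further condition | Examples | $\mathsf{BF}$ | $\mathsf M$ | $\mathsf V$ | $\mathsf L$ | $\mathsf E,\mathsf N,\mathsf I$ |
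|---|---|---|---|---|---|---|---|---|
| 1 | yes | $S\not\subseteq F_1$ | K45, KD45 | $\Sigma_2^p$ | $\Sigma_2^p$ | NP | P | P |
| 2 | yes | $S\subseteq F_1$ | K4, KD4 | $\Sigma_2^p$ | $\Sigma_2^p$ | NP | NP | P |
| 3 | no | $S\subseteq F_1$, $S\not\subseteq F_2$ | SW5 | $\Sigma_2^p$ | $\Sigma_2^p$ | NP | NP | P |
| 4 | no | $S\subseteq F_2$ | S4, S4.2, S4F | $\Sigma_2^p$ | $\Sigma_2^p$ | NP | $\Sigma_2^p$ | P |
| 5 | no | $S\not\subseteq F_1$ | S5 | NP | P | P | NP | P |

*Table 2. The entries NP and $\Sigma_2^p$ denote completeness. The entry P denotes membership.*

The upper bounds rest on finite descriptions of expansions and of countermodels. For the usual systems such descriptions are known [12,21,24]. We need them for all transitive logics.

Let $\lambda$ assign truth values to the $L$-prefixed subformulae of $\Sigma$. Write $\chi^\lambda$ for the objective formula obtained from $\chi$ by inserting these values. Let $\omega_\lambda$ be the conjunction of all $\chi^\lambda$ with $\chi\in\Sigma$ and all $\varphi^\lambda$ with $\lambda(L\varphi)=1$.

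We call $\lambda$ *admissible* if $\omega_\lambda$ is satisfiable and implies no $\varphi^\lambda$ with $\lambda(L\varphi)=0$. In that case, induction shows that $\lambda$ gives the values of the $L$-prefixed subformulae in $\langle\omega_\lambda\rangle$, and hence $\Sigma\subseteq\langle\omega_\lambda\rangle$.

**Lemma 4.12.** Let $S\subseteq F_0$ or $S\subseteq F_1$, where $S$ need not be transitive. Every $S$-expansion of $\Sigma$ equals $\langle\omega_\lambda\rangle$ for an admissible $\lambda$.

*Proof.* Let $\lambda$ record the values in the expansion $\Delta$, so that $\omega_\lambda\in\Delta$. Let $v$ satisfy $\omega_\lambda$. By induction, the $L$-prefixed subformulae take the values $\lambda$ at the lower world of both $v\bullet W_\Delta$ and $\{v\}\circ W_\Delta$. Both are therefore models of $\Sigma$, which forces $v\in W_\Delta$. So $\Delta=\langle\omega_\lambda\rangle$, and $\lambda$ is admissible. ∎

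**Lemma 4.13.** Let $S$ be transitive and let $\Sigma\subseteq\Delta=\langle\omega\rangle$. If $\Delta$ is not an $S$-expansion of $\Sigma$, then there is a countermodel of some size $n\le m+1$ with $S\subseteq F_n$.

*Proof.* The canonical model of $\Sigma\cup\neg L(\bar\Delta)$ is transitive and refutes $\omega$. The *profile* of a world records the values of the subformulae of $\Sigma$ and $\omega$. Call a world *good* if it satisfies $\theta:=\omega\land\bigwedge_iL\varphi_i$, and *bad* otherwise. Note that $\theta\in\Delta$.

A good world has the profile of a world of $W_\Delta$, so it satisfies every $\varphi_i$. Let $T(w)$ be the set of profiles of the bad successors of $w$. Then $L\varphi_i$ holds at $w$ iff $\varphi_i$ holds in all profiles of $T(w)$. Choose a bad world $w$ for which $T:=T(w)$ is minimal under inclusion.

Suppose first that $T=\emptyset$. All $L\varphi_i$ hold at $w$, so its assignment $v$ refutes $\omega$. The lower world of $v\bullet W_\Delta$ has the profile of $w$, so this is a countermodel. By transitivity, the set defined by $\neg\theta\lor\Diamond\neg\theta$ is closed under predecessors, and its member $w$ has no successor in it. Lemma 4.2 gives $S\subseteq F_0$.

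Now suppose that $|T|=n\ge1$, and pass to the generated submodel formed by the successors of $w$. Every bad world $u$ in it has $T(u)\subseteq T$, and hence $T(u)=T$. The profiles in $T$ thus agree on all $L$-prefixed subformulae, and are distinguished by their propositions. Choose one assignment for each profile, and let $V$ be the resulting set. By induction on subformulae, the lower worlds of $V\circ W_\Delta$ have exactly the profiles in $T$. So this is a model of $\Sigma$. It refutes $\theta$, whence $V\not\subseteq W_\Delta$ by Lemma 3.3.

In the submodel, the set $D$ defined by $\Diamond\neg\theta$ contains the bad worlds and is closed under predecessors. Partition its bad worlds by profile, and add its good worlds to the first class. Each world of $D$ sees a bad world and hence, by transitivity, a world in every class. Lemma 4.2 gives $S\subseteq F_n$.

Finally, shrink $V$. Keep one assignment outside $W_\Delta$ and, for each $\varphi_i$ that fails at a lower world, one such world. The retained worlds keep their profiles. This gives a countermodel of size $n'$ with $1\le n'\le\min(n,m+1)$, and $F_n\subseteq F_{n'}$. ∎

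**Proposition 4.14.** The upper bounds in Table 2 hold.

*Proof.* The last column follows from Proposition 4.10. A logic of type 5 is contained in no $F_n$, so it is degenerate by Lemma 4.13. Its bounds follow from Proposition 4.10 and the fact that S5-satisfiability is in NP [9].

For types 1–4 we guess $\lambda$, check that it is admissible, and check that there is no countermodel as in Lemma 4.13. The permitted sizes are easy to recognize, because $\{n\geq1\mid S\subseteq F_n\}$ is a fixed initial segment. Evaluation at lower worlds takes polynomial time. In $v\bullet W$, the formula $L\varphi$ has the value $\lambda(L\varphi)$. In $V\circ W$, it is true iff $\lambda(L\varphi)=1$ and $\varphi$ holds at all lower worlds. This gives membership in $\Sigma_2^p$.

Let $[B]=\mathsf V$. Then $\omega_\lambda$ is a conjunction of positive clauses, and admissibility is in P. Some lower world $v$ of a countermodel violates one of these clauses, say $c$. Let $v_c\ge v$ be the assignment that falsifies exactly the propositions of $c$. By induction, every monotone formula true at $v$ is true at the lower world of $v_c\bullet W$ (for size 0) or of $\{v_c\}\circ W$ (for positive size). So only polynomially many models need to be tested, and the problem is in NP.

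Let $[B]=\mathsf L$. Admissibility is decided by Gaussian elimination. So is the existence of a countermodel of size 0 or 1, because the value of each subformula at the lower world is an affine function of its assignment. This gives membership in NP for type 3. For type 1 only size 0 is permitted, just as for KD45. The expansions are therefore Moore's, and the problem is in P by [5].

For type 2, suppose that $\Delta=\langle\omega_\lambda\rangle$ has no countermodel of size 0. Then $\Delta$ is a Moore expansion, by Lemma 4.13 for KD45. The lower worlds of any countermodel $V\circ W_\Delta$ agree on the $L\varphi_j$. By Lemma 4.6 they also agree on every $\varphi_i$. The shrinking step in Lemma 4.13 therefore needs only one world. Again sizes 0 and 1 suffice, and the problem is in NP. ∎

The next reduction adapts the one in [5]. That reduction tests a formula $\psi'$ by the premise $L\psi'$, which in a reflexive logic would simply yield $\psi'$. We use an odd cycle instead.

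**Proposition 4.15.** If $S\subseteq F_0$ or $S\subseteq F_1$, and $\mathsf M\subseteq[B]$, then $\mathrm{EXP}_S(B)$ is $\Sigma_2^p$-hard.

*Proof.* We reduce from the validity of $\exists\bar x\,\forall\bar y\,\psi$ with $\psi$ in 3DNF [26]. Obtain $\psi'$ by replacing each literal $\neg z$ with a new proposition $z'$. With fresh propositions $a,b,c$, let $\Sigma$ consist of
$$x_i\lor Lx_i',\qquad x_i'\lor Lx_i,\qquad y_j\lor y_j'\qquad\text{for all }i,j,$$
$$a\lor Lb\lor L\psi',\qquad b\lor Lc\lor L\psi',\qquad c\lor La\lor L\psi'.$$

Suppose that $\alpha$ witnesses validity. Generate $\Delta$ by the clauses $y_j\lor y_j'$, the $x_i$ with $\alpha(x_i)=1$, and the $x_i'$ with $\alpha(x_i)=0$. By monotonicity $\psi'\in\Delta$, so $\Sigma\subseteq\Delta$. Every generator is a premise or follows from a premise and an assumption. So $\Delta$ is an $S$-expansion.

Conversely, let $\Delta$ be an $S$-expansion. If $\{v\}\circ W_\Delta$ is a model of $\Sigma$, then so is $v\bullet W_\Delta$ by monotonicity, and hence $v\in W_\Delta$. We use this observation three times.

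First, assume $\psi'\notin\Delta$. Then two of $a,b,c$ lie in $\Delta$, by cyclic symmetry $a$ and $b$. The observation puts the assignment that falsifies only $a$ into $W_\Delta$, a contradiction. Thus $\psi'\in\Delta$. Second, $\Delta$ contains at least one of $x_i,x_i'$, and the same argument shows that it does not contain both. Let $\alpha(x_i)=1$ iff $x_i\in\Delta$.

Third, extend $\alpha$ by arbitrary values for $\bar y$, give each $z'$ the value of $\neg z$, and make $a,b,c$ true. By the observation this assignment lies in $W_\Delta$, so it satisfies $\psi'$. Hence $\alpha$ witnesses validity. ∎

For type 4, two lower worlds allow affine formulae to express a satisfiability test inside a countermodel. Encoding a clause by the diamond of a sum is also used in [8].

**Proposition 4.16.** If $S$ has type 4 and $[B]=\mathsf L$, then $\mathrm{EXP}_S(B)$ is $\Sigma_2^p$-hard.

*Proof.* We reduce from the validity of $\exists\bar x\,\forall\bar y\,\neg\psi$ with $\psi$ in 3CNF. We use the following auxiliary propositions: $g$; two propositions $u_y,u_y'$ for each universal variable $y$; and $w_{c1},w_{c2},w_{c3}$ for each clause $c$. For existential $x$, universal $y$ and any variable $z$, define
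$$\widehat x:=\mathrm{sw}(\neg x,g),\qquad\widehat y:=\Diamond(u_y\oplus u_y'),\qquad\widehat{\neg z}:=\Diamond g\oplus\widehat z .$$
The theory $\Sigma$ contains $\Diamond L\neg g$, the gadgets $\mathrm{Ch}(x)$ for all existential $x$, and
$$\Diamond u_y\leftrightarrow\Diamond g,\qquad\Diamond u_y'\leftrightarrow\Diamond g$$
for all universal $y$. For every clause $c=\ell_1\lor\ell_2\lor\ell_3$ it also contains
$$\Diamond w_{ck}\leftrightarrow\widehat{\ell_k}\quad(k=1,2,3),\qquad\Diamond(w_{c1}\oplus w_{c2}\oplus w_{c3})\leftrightarrow\Diamond g .$$

A stable set containing $\Sigma$ determines an assignment $\alpha$ to $\bar x$. It contains $\neg g$, and hence the negations of all auxiliary propositions. Let $\Delta_\alpha$ be generated by these negations and the literals of $\alpha$. Every $\Delta_\alpha$ contains $\Sigma$, and by Lemma 4.12 these sets are the only possible expansions. We show that $\Delta_\alpha$ fails to be an $S$-expansion iff $\alpha$ extends to a model of $\psi$.

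If $\Delta_\alpha$ is not an $S$-expansion, Lemma 4.13 gives a countermodel. It has the form $V\circ W$, since $S\not\subseteq F_0$. The choice gadgets force the values $\alpha$ throughout $V$, and $Lg$ is false there. If $\Diamond g$ were false in $V$, all auxiliary propositions would be false in $V$, and we would have $V\subseteq W$. So $\Diamond g$ is true in $V$. Each $\widehat y$ is constant on $V$; call its value $\beta(y)$. Then each $\widehat\ell$ has, on $V$, the value of $\ell$ under $\alpha\cup\beta$. For each clause $c$, some $w_{ck}$ is true somewhere in $V$, so $\ell_k$ is true. Hence $\alpha\cup\beta$ satisfies $\psi$.

Conversely, let $\alpha\cup\beta$ satisfy $\psi$. We define two lower worlds that extend $\alpha$, by giving each auxiliary proposition a vector in $\mathrm{GF}(2)^2$.

- The propositions $g$ and $u_y$ receive $(1,0)$.
- The proposition $u_y'$ receives $(0,1)$ if $\beta(y)=1$, and $(1,0)$ otherwise.
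- The proposition $w_{ck}$ receives $(0,0)$ if $\ell_k$ is false, $(0,1)$ if $\ell_k$ is the first true literal of $c$, and $(1,0)$ otherwise.

The diamond of a sum of auxiliary propositions is true at the lower worlds iff the sum of their vectors is nonzero. All premises therefore hold, and we have a countermodel of size 2. Since $S\subseteq F_2$, the set $\Delta_\alpha$ is not an $S$-expansion. ∎

Logics of types 1–4 are not degenerate, and those of type 2 have the loop $A=(1)$, as a countermodel of size 1 shows. Theorem 4.11 now follows from Theorem 4.4 and Propositions 4.5, 4.8 and 4.14–4.16.

A slight weakening of transitivity destroys the upper bounds for the affine fragment.

**Proposition 4.17.** There is a logic $S\subseteq\mathrm{KD45}$ containing the weak transitivity axiom $p\land Lp\to LLp$ such that $\mathrm{EXP}_S(\{\oplus,0,1\})$ is undecidable, while $S$ agrees with Moore's logic on all monotone theories.

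*Proof.* Let $\mathcal G_n(C)$ arise from $\mathcal F_n(C)$ by making the $n$ lower worlds irreflexive. Fix an undecidable set $X$ of odd numbers greater than 1. Let $S$ be the logic of all frames $\mathcal G_n(C)$ with $n\in X\cup\{1\}$. These frames are weakly transitive, and $\mathcal G_1(C)=\mathcal F_0(C)$, so $S\subseteq\mathrm{KD45}$.

If $\Delta$ is a Moore expansion of a monotone theory $\Sigma$, then $\Sigma\cup\Lambda^-$ implies the premises with all $L\varphi_i$ replaced by 1. By Lemmas 3.2 and 3.3, $\Delta$ is an $S$-expansion. This proves the claim on monotone theories.

For odd $k\ge3$, let $\Sigma_k$ contain $\Diamond L\neg z$ for all $z\in\{g,d_1,\dots,d_k\}$, together with
$$g\leftrightarrow\Diamond g,\qquad d_i\leftrightarrow(\Diamond d_i\oplus g),\qquad\Diamond(d_i\oplus d_j)\leftrightarrow g\ \ (i<j),\qquad(d_1\oplus\dots\oplus d_k)\leftrightarrow g .$$
Let $\omega:=\neg g\land\bigwedge_i\neg d_i$. Then $\Sigma_k\subseteq\langle\omega\rangle$, and by Lemma 4.12 this is the only possible expansion.

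Consider a model of $\Sigma_k$ on $\mathcal G_n(C)$. The formula $\omega$ holds on $C$. If $n=1$, it also holds at the lower world. Let $n\ge2$. A proposition $z$ that satisfies $z\leftrightarrow\Diamond z$ is constant on the lower worlds, so $g$ is constant there.

- If $g=0$, the $d_i$ are constant and equal. Since $k$ is odd, they are all 0, and $\omega$ holds.
- If $g=1$, then $d_i\leftrightarrow\neg\Diamond d_i$ says that $d_i$ holds at exactly one lower world. The remaining premises say that these worlds are distinct and exhaust the lower worlds.

So a model of $\Sigma_k$ that refutes $\omega$ exists on $\mathcal G_n(C)$ exactly if $n=k$.

If $k\in X$, this model with $C=W_{\langle\omega\rangle}$ shows that $\langle\omega\rangle$ is not an $S$-expansion. If $k\notin X$, put $\gamma:=\bigwedge\Sigma_k$. In our frames a world and its successors form a generated subframe, so $\gamma\land L\gamma\to\omega$ belongs to $S$. Then $\langle\omega\rangle$ is an $S$-expansion. Thus $\Sigma_k$ has an $S$-expansion iff $k\notin X$. ∎

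### 4.3 Brave and Cautious Reasoning

Brave reasoning asks whether a $B$-formula lies in some $S$-expansion of a $B$-theory. Cautious reasoning asks whether it lies in all of them.

**Corollary 4.18.** For transitive logics of types 1–4, brave reasoning and the complement of cautious reasoning have the complexity given in Table 2.

*Proof.* The queries 1 and 0 give the lower bounds. Membership of a query in $\langle\omega_\lambda\rangle$ is decided by evaluating its $L$-prefixed subformulae from the inside out, with one implication test for each. These tests are in coNP, and they are in P for the clones $\mathsf V$, $\mathsf L$, $\mathsf E$, $\mathsf N$ and $\mathsf I$. So the algorithms of Propositions 4.10 and 4.14 extend to queries. For the affine case of type 1, note that the Moore expansions of $\Sigma\cup\{L\varphi\}$ are those of $\Sigma$ that contain $\varphi$, and the Moore expansions of $\Sigma\cup\{\neg L\varphi\}$ are those that do not. ∎

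## 5 A Characterization of Autoepistemic Logic

The tractability condition in Theorem 4.4 mentions only affine theories. For canonical or transitive logics it determines the expansions of all theories.

**Theorem 5.1.** For a canonical or transitive normal modal logic $S\subseteq\mathrm{S5}$, the following are equivalent.

1. $S$ agrees with Moore's logic on all finite theories.
2. $S$ agrees with Moore's logic on all finite affine theories.
3. $S$ agrees with Moore's logic on $\{Lp\}$ and on $\{p\leftrightarrow Lp\}$.
4. $S\subseteq\mathrm{KD45}$ and $S\not\subseteq\mathrm{SW5}$.

*Proof.* Clearly (1) implies (2), and (2) implies (3).

Assume (3). The set $\langle p\rangle$ is not a Moore expansion of $\{Lp\}$. By Lemma 4.3 it would be an $S$-expansion if $S\not\subseteq\mathrm{KD45}$. On the other hand, $\langle p\rangle$ is a Moore expansion of $\{p\leftrightarrow Lp\}$ and has a countermodel of size 1, so $S\not\subseteq\mathrm{SW5}$. This proves (4).

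Assume (4). Every $S$-expansion is a Moore expansion. Let $\Delta$ be a Moore expansion of $\Sigma$, and put $\theta:=\bigwedge_i\varphi_i$. Lemma 3.2 gives $\Sigma\vdash_S^\Delta L\theta\to\theta$, and it suffices to derive $\theta$. In other words, we need an instance of Löb's rule.

Suppose that the canonical model of $\Sigma\cup\neg L(\bar\Delta)$ refutes $\theta$. Every world that refutes $\theta$ has a successor that refutes $\theta$. Let $D$ be the set of worlds from which such a world is reachable. Then $D$ is nonempty and closed under predecessors, and each of its worlds has a successor in $D$. We show that Lemma 4.2(3) applies with $n=1$, which gives the contradiction $S\subseteq\mathrm{SW5}$.

If $S$ is transitive, $D$ is defined by $\Diamond\neg\theta\notin\Delta$, and it is collapsible by Lemma 4.2(1). If $S$ is canonical, the frame validates $S$, and only collapsibility remains to be shown. Let $w$ be a world, and let $\alpha$ be a consistent conjunction of literals over fresh propositions. For every $r$, the formula $\Diamond(\alpha\land\theta\land L\theta\land\dots\land L^r\theta)$ is an assumption. Hence
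$$\{\psi\mid L\psi\in w\}\cup\{\alpha\}\cup\{L^r\theta\mid r\ge0\}$$
is consistent. A maximal consistent extension of this set is a successor of $w$ that satisfies $\alpha$ and lies outside $D$. ∎

Together with Theorem 4.4, this answers the question from the introduction.

**Corollary 5.2.** Assume $\mathrm P\ne\mathrm{NP}$, and let $S\subseteq\mathrm{S5}$ be a canonical or transitive normal modal logic. Then $\mathrm{EXP}_S(\{\oplus,0,1\})$ is in P iff $S$ agrees with Moore's logic on all finite theories.

For example, the fifteen logics axiomatized over K by combinations of D, T, B, 4 and 5 are canonical. The affine fragment is in P for K5, KD5, K45 and KD45, and NP-hard for the other eleven.

Some hypothesis on $S$ is needed. The following example uses Makinson's recession frame [10]. It is suggested by the gap between Löb's axiom and its variant with an equivalence in place of the inner implication [2].

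**Proposition 5.3.** There is a Kripke complete logic that agrees with Moore's logic on all affine theories, but not on $\{Lp\to p\}$.

*Proof.* The worlds of the frame $\mathcal R$ are the pairs $(n,v)$ of a *level* $n\in\mathbb N$ and an assignment $v$. A world of level $n$ sees exactly the worlds of level at least $n-1$. Let $S$ be the logic of $\mathcal R$ together with all frames $\mathcal F_0(C)$. Then $S$ is Kripke complete and contained in KD45.

Make $p$ false exactly on level 0, and interpret the other propositions at $(n,v)$ according to $v$. By reflexivity this is a model of $Lp\to p$. By induction, a formula of modal depth less than $n$ has the same value at $(n,v)$ as at the corresponding world of $W_{\langle p\rangle}$. Every world sees arbitrarily high levels, so the assumptions of $\langle p\rangle$ hold everywhere. Hence the Moore expansion $\langle p\rangle$ of $\{Lp\to p\}$ is not an $S$-expansion.

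By Lemma 4.7 it remains to show that $S$ has no loop. Let $A$ be an $m\times m$ matrix, and put $\gamma:=\bigwedge\Gamma_A$ and $d:=\bigvee_id_i$. Since $\Diamond L\neg d$ is an assumption for $Z_m$, it suffices to show that $S$ contains
$$(\Diamond L\neg d\land\gamma\land L^m\gamma)\to\neg d .$$
On $\mathcal F_0(C)$, the antecedent makes $d$ false on $C$. All $\Diamond d_j$ are then false, and $\gamma$ yields $\neg d$.

On $\mathcal R$, suppose that the antecedent and $d$ hold at a world of level $n$. Then $d$ is false on all sufficiently high levels, and $\gamma$ holds on all levels from $n-m$ upwards. For each $d_i$ that is true somewhere, let $h_i$ be the highest level at which this happens. The formula $\Diamond d_i$ is then true exactly on the levels up to $h_i+1$.

If $h_i\ge n-m$, then $\gamma$ forces some $\Diamond d_j$ to change its value between levels $h_i$ and $h_i+1$, so $h_j=h_i-1$. Some $h_i$ is at least $n$. Applying this step $m$ times gives $m+1$ distinct values among $h_1,\dots,h_m$, which is impossible. ∎

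## 6 Conclusion

We classified the tractability of expansion existence for all normal modal logics contained in S5 and all finite sets of connectives with constants. Among non-degenerate logics, only the affine fragment has a tractability border that depends on the logic. It is in P if the logic has Moore's expansions on affine theories, and NP-hard otherwise. Unless the polynomial hierarchy collapses, it also separates KD45, SW5 and S4F, whose unrestricted problems are all $\Sigma_2^p$-complete: the affine problem is in P, NP-complete and $\Sigma_2^p$-complete, respectively.

Two questions remain open. The logic in Proposition 4.17 is built from an undecidable set, and we do not know whether a finitely axiomatizable logic can have an undecidable affine fragment. We have also assumed that the constants are available. The simulation of 0 by $Lf$ for a fresh proposition $f$, used in [5], fails in reflexive logics, so a classification without constants needs further arguments.

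## References

1. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of default logic. *J. Logic Comput.* 22, 2012. arXiv:0808.3884.
2. G. Boolos, G. Sambin. An incomplete system of modal logic. *J. Philos. Logic* 14, 1985.
3. A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
4. V. Chvátal. On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal, 1973.
5. N. Creignou, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of autoepistemic logic. arXiv:1006.0220, 2010. Journal version in *ACM Trans. Comput. Log.* 13, 2012.
6. G. Gottlob. Complexity results for nonmonotonic logics. *J. Logic Comput.* 2, 1992.
7. E. Hemaspaandra, H. Schnoor, I. Schnoor. Generalized modal satisfiability. *J. Comput. Syst. Sci.* 76, 2010.
8. A. Krebs, A. Meier. When symmetry yields NP-hardness: affine ML-SAT on S5 frames. arXiv:2512.17378, 2025.
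9. R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6, 1977.
10. D. Makinson. A normal modal calculus between T and S4 without the finite model property. *J. Symb. Logic* 34, 1969.
11. D. Makinson. Some embedding theorems for modal logic. *Notre Dame J. Formal Logic* 12, 1971.
12. V. W. Marek, G. F. Schwarz, M. Truszczyński. Modal nonmonotonic logics: ranges, characterization, computation. *J. ACM* 40, 1993.
13. V. W. Marek, M. Truszczyński. Autoepistemic logic. *J. ACM* 38, 1991.
14. V. W. Marek, M. Truszczyński. *Nonmonotonic Logic: Context-Dependent Reasoning*. Springer, 1993.
15. D. McDermott. Nonmonotonic logic II: nonmonotonic modal theories. *J. ACM* 29, 1982.
16. D. McDermott, J. Doyle. Non-monotonic logic I. *Artif. Intell.* 13, 1980.
17. R. C. Moore. Semantical considerations on nonmonotonic logic. *Artif. Intell.* 25, 1985.
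18. I. Niemelä. Towards automatic autoepistemic reasoning. *Proc. JELIA 1990*, LNCS 478, 1991.
19. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.
20. T. J. Schaefer. The complexity of satisfiability problems. *Proc. STOC*, 1978.
21. G. Schwarz. Minimal model semantics for nonmonotonic modal logics. *Proc. LICS*, 1992.
22. G. Schwarz. Reflexive autoepistemic logic. *Fundam. Inform.* 17, 1992.
23. G. Schwarz. In search of a "true" logic of knowledge: the nonmonotonic perspective. *Artif. Intell.* 79, 1995.
24. G. Schwarz, M. Truszczyński. Nonmonotonic reasoning is sometimes simpler! *J. Logic Comput.* 6, 1996.
25. G. Shvarts. Autoepistemic modal logics. *Proc. TARK*, 1990.
26. L. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
27. M. Truszczyński. The modal logic S4F, the default logic, and the logic here-and-there. *Proc. AAAI*, 2007.
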